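# Sharp Data Bounds for Guaranteed Stable Quadratic Models with an Unknown Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic models learned from data can be made stable by design by requiring, among other conditions, that their nonlinearity conserves an energy $x^\top Qx$. Goyal, Pontes Duff, and Benner parameterized such models for every positive definite $Q$, but found $Q$ hard to learn and fixed it in their experiments. In this work, we determine how much data is needed when $Q$ is unknown. A snapshot consists of a state and its exact time derivative. For a generic model of order $n\ge7$ with an attracting trapping region, the minimal number of snapshots is
$$\left\lceil \tfrac{(n+1)(n+2)}{3}\right\rceil+\left\lceil \tfrac{n+1}{2}\right\rceil .$$
With this many generic states, one linear least-squares problem recovers the operators and, up to scaling, $Q$. With fewer states, however they are chosen, infinitely many stable models fit the data. In contrast, for $n\ge2$, the smallest set of states that identifies *every* model of the class has $\binom{n+2}{2}-1$ elements, which is only one less than for unconstrained inference. For the globally stable parameterization, both counts drop by one, and the generic count is attained along almost every single trajectory, sampled at almost any times.

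**Novelty statement.**

- Matching lower and upper bounds on the data needed to infer a generic stable quadratic model of order $n\ge7$ together with its energy.
- A proof that a linear method attains this bound for exact derivative data.
- A characterization of the sets of states that identify all such models, with explicit indistinguishable examples for every other set.

## 1 Introduction

Learning differential equations from data is a common way to build surrogate models of complex processes. Operator inference [2] and SINDy [3] do so by fitting the coefficients of a vector field to snapshots. Quadratic vector fields are of particular interest, since Galerkin models of incompressible flows have this form. An unconstrained quadratic model of order $n$ is determined by $\binom{n+2}{2}$ suitably placed snapshots and by no fewer. Minimal data sets for unconstrained operator inference are constructed in [9].

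An unconstrained fit need not be stable. Schlegel and Noack [4] gave a boundedness criterion for systems with an energy-preserving nonlinearity, and Kaptanoglu et al. [5] used it in sparse regression. Goyal, Pontes Duff, and Benner [1] replaced the Euclidean energy by $x^\top Qx$, with a symmetric positive definite (SPD) matrix $Q$. They obtained parameterizations, `gasMI` and `atrMI`, that guarantee global asymptotic stability and an attracting trapping region, respectively. However, they report poor local minima when $Q$ is optimized, and all their experiments with these two methods use $Q=I$. The energy-preserving inference methods in [6, 7] also prescribe the energy. Generalized energies are used in [8] to compute trapping regions of a given model.

In this work, we ask how far the guaranteed stable structure can reduce the required data when $Q$ has to be learned. The only bound we are aware of is $\binom{n+2}{2}$, obtained by first inferring an unconstrained model and then solving for $Q$. The table lists the exact answers for models with a trapping region. If the constant term is known to vanish, as for `gasMI`, each entry decreases by one.

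| Task | Minimal number of snapshots | $n=20$ |
|---|---|---|
| Unconstrained model | $\binom{n+2}{2}$ | 231 |
| $Q$ unknown, every model, $n\ge2$ (**Theorem 1**) | $\binom{n+2}{2}-1$ | 230 |
| $Q$ unknown, generic model, $n\ge7$ (**Theorem 2**) | $\lceil\frac{(n+1)(n+2)}3\rceil+\lceil\frac{n+1}2\rceil$ | 165 |
| $Q$ known | $\lceil\frac{(n+1)(n+2)}3\rceil$ | 154 |

The last row is a tool for us, and we claim no novelty for its statement. After homogenization, it says that the quadrics through this many general points have no linear syzygies. This is a special case of the Ideal Generation Conjecture, which [10] lists as known for $n\le4$ and for large numbers of points; a proof of the general maximal rank statement is claimed in [11]. To be self-contained, we prove the case we need, adapting the specialization that Brambilla and Ottaviani [13] used for cubics.

An unknown energy leads to a different problem. The models no longer form an open subset of a vector space, and identifiability depends on the model, as the two middle rows show. Multiplying the differential equation by $Q$ makes exact fitting linear, a device familiar from implicit models in stable identification [14]. The difficulty is to determine the rank of the resulting system, whose entries depend on the true model. The general rank estimates in [12] require an irreducible group representation, which is lost once the model is fixed. We instead sort competing energies by their eigenspaces and bound the rank loss uniformly over all subspaces. As in [12], we follow the rank while points are added one at a time.

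The paper is organized as follows. Section 2 sets up the inference problem. Section 3 treats the identification of every model, and Section 4 proves the threshold for generic models. Section 5 discusses least-squares recovery and data from one trajectory. Section 6 concludes, and the appendix treats a known energy.

## 2 Model Inference with an Unknown Energy

We consider systems
$$\dot x=f(x)=B+Ax+H(x\otimes x),\qquad x\in\mathbb R^n .$$
Let $\mathcal P$ be the space of polynomials of degree at most two in $x$. A subscript $2$ denotes the homogeneous quadratic part, so that $f_2(x)=H(x\otimes x)$. For a set $S$ of states, $I(S)\subset\mathcal P$ consists of the polynomials vanishing on $S$. We define
$$\mathcal E=\{g\in\mathcal P^n:\ x^\top g_2(x)=0\text{ for all }x\}.$$
Since $g\mapsto x^\top g_2(x)$ maps onto the cubic forms,
$$\dim\mathcal E=n\tbinom{n+2}{2}-\tbinom{n+2}{3}=n\cdot\tfrac{(n+1)(n+2)}3. \tag{1}$$

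For an SPD matrix $Q$, the parameterizations `atrMI` and `gasMI` describe the following sets of vector fields [1, Sections 4, 5, and Appendix]:
$$
\begin{aligned}
\mathrm{ATR}_Q&=\{f:\ Qf\in\mathcal E,\ \ Q\,Df(\bar x)+Df(\bar x)^\top Q\prec0\text{ for some }\bar x\},\\
\mathrm{GAS}_Q&=\{f:\ Qf\in\mathcal E,\ \ f(0)=0,\ \ Q\,Df(0)+Df(0)^\top Q\prec0\}.
\end{aligned}
$$
We write $\mathrm{ATR}$ and $\mathrm{GAS}$ for the unions over all SPD matrices $Q$. Note that the matrix inequalities persist under small perturbations of $Q$ and $f$.

A *snapshot* is a pair $(x,f(x))$. A set $S$ *identifies* $f$ in a class if no other vector field of that class agrees with $f$ on $S$. A property is *generic* if it holds outside the zero set of a nonzero polynomial. In particular, it then holds almost everywhere.

A model $Q^{-1}g$ with $g\in\mathcal E$ fits the snapshots of $f$ exactly when
$$Qf(x)=g(x)\qquad\text{for all }x\in S. \tag{2}$$
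We regard (2) as a homogeneous linear system for $(Q,g)$, where $g\in\mathcal E$ and $Q$ is symmetric but not necessarily definite. Throughout, we use
$$b=\left\lceil\tfrac{(n+1)(n+2)}3\right\rceil,\qquad k=\left\lceil\tfrac{n+1}2\right\rceil .$$
The following auxiliary result is proved in the appendix.

**Proposition 1.** *For a generic set $P$ of $b$ states, the only element of $\mathcal E$ vanishing on $P$ is zero.*

Thus, $b$ snapshots suffice if $Q$ is known. By (1), fewer snapshots leave a nonzero $g\in\mathcal E$ undetected, and a small multiple of $Q^{-1}g$ can be added to the model. This gives the last row of the table.

## 3 Inference of Every Stable Quadratic Model

We first ask for one set of states that works for all models. The next result shows that almost all of the saving in Proposition 1 is then lost.

**Theorem 1.** *Let $n\ge2$ and let $S\subset\mathbb R^n$ be finite. The following statements are equivalent:*

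*(a) $S$ identifies every model in $\mathrm{ATR}$.*

*(b) $I(S)$ is zero, or it is spanned by one polynomial whose quadratic part is definite.*

*The same equivalence holds for $\mathrm{GAS}$, with $I(S\cup\{0\})$ in place of $I(S)$. The smallest such sets have $\binom{n+2}2-1$ and $\binom{n+2}2-2$ elements, respectively.*

*Proof.* For $\mathrm{GAS}$, we add the origin to $S$. This changes nothing, because all models in that class vanish there.

(b) ⇒ (a). Suppose that two models $f$ and $f'$, with energy matrices $Q$ and $Q'$, agree on $S$. If $I(S)=0$, they are equal. Otherwise, $f'-f=q\,v$, where $q$ spans $I(S)$ and $v\in\mathbb R^n$.

Choose a basis $w_1,\dots,w_n$ that is orthogonal for both $Q$ and $Q'$. Then $Q'w_i$ is a positive multiple of $Qw_i$. Energy preservation therefore gives
$$w_i^\top Qf_2(w_i)=w_i^\top Qf_2'(w_i)=0,$$
and so $q_2(w_i)\,w_i^\top Qv=0$ for every $i$. Since $q_2$ is definite, $v=0$.

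(a) ⇒ (b). Suppose that (b) fails. Then there are a nonzero $q\in I(S)$ and a unit vector $w$ with $q_2(w)=0$. Indeed, if $\dim I(S)\ge2$, we may impose this condition for any $w$. If $\dim I(S)=1$, we use that a quadratic form which is not definite has a nontrivial zero.

After an orthogonal change of coordinates, $w=e_1$, so that $q_2=\sum_{j\ge2}x_j\ell_j(x)$ with linear forms $\ell_j$. For $\alpha>0$, let
$$f_\alpha(x)=-x+\alpha\,q(x)e_1-x_1\sum_{j\ge2}\ell_j(x)e_j,\qquad Q_\alpha=\operatorname{diag}(1/\alpha,1,\dots,1).$$
Then $Q_\alpha f_\alpha\in\mathcal E$. Moreover,
$$x^\top Q_\alpha Df_\alpha(0)\,x=-x_1^2/\alpha-\sum_{j\ge2}x_j^2+x_1\nabla q(0)^\top x$$
is negative definite for all small $\alpha$. For these values, $f_\alpha\in\mathrm{ATR}$, and $f_\alpha\in\mathrm{GAS}$ if $0\in S$. The models $f_\alpha$ are distinct and agree on $S$, so (a) fails.

Finally, (b) requires $|S|\ge\binom{n+2}2-1$. The elements of $\mathcal P$ that vanish on a sphere are the multiples of its equation. Hence, a sphere through the origin contains $\binom{n+2}2-1$ points, including the origin, that satisfy (b). ∎

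## 4 Inference of Generic Stable Quadratic Models

The models $f_\alpha$ above depend on the sampling set. We now show that a generic model requires far fewer data. We split the states into a set $P$ of $b$ points and a tuple $X$ of $k$ further points. The set $P$ determines the model once $Q$ is given, and $X$ has to exclude every wrong $Q$.

In this section, $n\ge7$, $N=n+1$, $I=I(P)$, and $r=\dim I$. The fractional part of $(n+1)(n+2)/3$ is $0$ or $2/3$, and $k-1\le n/2$. Therefore,
$$r\ge\tbinom{n+2}2-b\ge\tfrac{n(n+3)}6,\qquad r-j\ge\tfrac{n^2}6\quad\text{for }0\le j<k. \tag{3}$$
In Sections 4.1 and 4.2, we work over $\mathbb C$.

### 4.1 Quadrics vanishing on a subvariety

We use Castelnuovo's classical bound (see [15]): an irreducible projective variety of codimension $e$ that is not contained in a hyperplane lies on at most $\binom{e+1}2$ linearly independent quadrics.

**Lemma 1.** *For generic $P$, the following holds. If $Y\subset\mathbb C^n$ is an irreducible variety of codimension $c<N/4$, then*
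$$\dim\{q\in I:\ q|_Y=0\}\le cN/6 .$$

*Proof.* We homogenize and view $I$ as a space of quadratic forms in $N$ variables. For $2l\le N$, the forms of rank at most $2l$ constitute a cone of dimension $\rho(l)=l(2N-2l+1)$. Vanishing at a generic point lowers the dimension of any positive-dimensional cone of forms by one. Hence, for generic $P$ and all such $l$, this cone meets $I$ in dimension at most $\max\{0,\rho(l)-b\}$.

Let the projective span of $Y$ have codimension $l\le c$. A quadratic form vanishing on this span is a sum of $l$ products of linear forms, so its rank is at most $2l$. Applying Castelnuovo's bound inside the span, we see that the dimension in question is at most
$$\tbinom{c-l+1}2+\max\{0,\rho(l)-b\}.$$
For $l<c$, we have $\rho(l+1)-\rho(l)=2N-4l-1>c-l$. Thus, $\binom{c-l+1}2+\rho(l)$ increases with $l$, and the displayed quantity is at most
$$\max\left\{\tbinom{c+1}2,\ \rho(c)-b\right\}.$$

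Since $N\ge8$ and the integer $c$ is less than $N/4$, we have $c+1\le N/3$. The first term is therefore at most $cN/6$. For the second, we use $b\ge N(N+1)/3$. The function
$$c\mapsto\rho(c)-cN/6-N(N+1)/3$$
increases on $[0,N/4]$ and equals $-N/12$ at $N/4$. Hence, $\rho(c)-b\le cN/6$ as well. ∎

### 4.2 Rank loss on a subspace

Let $W\subset\mathbb C^n$ be a subspace of dimension $m$, with dual space $W^*$. We regard $I\otimes W^*$ as the space of polynomial maps $\mathbb C^n\to W^*$ of degree at most two that vanish on $P$. We set
$$\mathcal K(W)=\{F\in I\otimes W^*:\ F_2(x)(x)=0\text{ for all }x\in W\}.$$
This is the kernel of a linear map into the cubic forms on $W$. Thus, its codimension in $I\otimes W^*$ is at most $\binom{m+2}3$.

For a tuple $X$ of $j$ points, we define the *rank loss*
$$\delta(W,X)=mj-\operatorname{rank}\big(\mathcal K(W)\to(W^*)^j,\ F\mapsto (F(x))_{x\in X}\big).$$
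Later, $W$ will be an eigenspace of a competing energy and may depend on $X$. We therefore need to control all subspaces at once. Let $\mathrm{Gr}(m,n)$ be the Grassmannian, and put
$$\sigma_m=\frac{(m+2)(m-1)}{n+1}.$$

**Lemma 2.** *Let $P$ satisfy the conclusions of Proposition 1 and Lemma 1. For generic $X\in(\mathbb C^n)^k$, all $1\le m\le n-1$, and all $d\ge0$,*
$$\dim\{W\in\mathrm{Gr}(m,n):\ \delta(W,X)=d\}\le m(n-m)-d+k\sigma_m, \tag{4}$$
*where the empty set has dimension $-\infty$.*

*Proof.* For $j\le k$, let $\Omega_j\subset(\mathbb C^n)^j$ be the set of tuples that impose $j$ independent conditions on $I$. By (3), it is nonempty and Zariski open.

*Step 1: the case $m=1$.* Let $X\in\Omega_k$. As $\mathcal K(W)$ has codimension at most one in $I$, we have $\delta(W,X)\le1$. Equality forces $\mathcal K(W)\supset I(P\cup X)$.

By (3), $I(P\cup X)$ contains some $q\ne0$. We have $q_2\ne0$, since otherwise $qe_1$ would contradict Proposition 1. All lines with $\delta=1$ thus lie in the hypersurface $q_2=0$, which proves (4).

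*Step 2: two inequalities.* Now let $2\le m\le n-1$, and write $\sigma=\sigma_m$ and $M=\binom{m+2}3$. We claim that
$$M\le r\sigma,\qquad m-\sigma<N/4. \tag{5}$$
By (3), the first inequality follows from $\frac{m(m+1)}{m-1}\le\frac{n(n+3)}{n+1}$, that is, from
$$m+2+\tfrac2{m-1}\le n+2-\tfrac2{n+1}.$$
The left-hand side is convex in $m$, and the inequality holds at $m=2$ and at $m=n-1$. For the second inequality, we note that
$$m-\sigma=\frac{m(n-m)+2}{N}\le\frac{n^2+8}{4N}<\frac N4 .$$

*Step 3: a fixed subspace.* Fix $W$. We prove the following by induction on $j\le k$. If $Z\subset\Omega_j$ is irreducible and locally closed, and $\delta(W,\cdot)=d$ on $Z$, then
$$d-\operatorname{codim}Z\le j\sigma. \tag{6}$$
The case $j=0$ is trivial. Let $j<k$, and let $Z\subset\Omega_{j+1}$ be such a set.

We project onto the first $j$ points. After replacing $Z$ by a dense open subset, we may assume that the image $Z'\subset\Omega_j$ is irreducible and locally closed, that $\delta(W,\cdot)$ has a constant value $d'$ on $Z'$, and that all fibers have the same dimension $n-c$. Then $\operatorname{codim}Z=\operatorname{codim}Z'+c$. We put
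$$\iota=d-d',\qquad \Delta=j\sigma-d'+\operatorname{codim}Z'.$$
By the induction hypothesis, $\Delta\ge0$. The assertion for $Z$ is equivalent to
$$\iota-c\le\sigma+\Delta. \tag{7}$$

Fix $X'\in Z'$, and let $Y\subset\mathbb C^n$ be an irreducible component of its fiber of dimension $n-c$. Let $I'=I(P\cup X')$, which has dimension $r-j$, and let $\mathcal K'=\mathcal K(W)\cap(I'\otimes W^*)$. The definition of $\delta$ has two consequences:

- We have $\dim\mathcal K'\ge mr-M-(mj-d')$. Hence, $\mathcal K'$ has codimension at most $M-d'$ in $I'\otimes W^*$.
- For each $y\in Y$, the space $\{F(y):F\in\mathcal K'\}$ has codimension $\iota$ in $W^*$. In particular, $0\le\iota\le m$.

If $c\ge m-\sigma$, then (7) follows from $\iota\le m$. Otherwise, $c<N/4$ by (5). Let $r_Y$ be the dimension of the restriction of $I'$ to $Y$. Lemma 1 gives
$$r_Y\ge r-j-cN/6 .$$

Choose $r_Y$ points of $Y$ that impose independent conditions on $I'$. Evaluation at these points maps $I'\otimes W^*$ onto $(W^*)^{r_Y}$, and it maps $\mathcal K'$ into a subspace of codimension $\iota r_Y$. Consequently,
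$$\iota\,r_Y\le M-d'.$$
By (3), we also have $\iota\,cN/6\le c(n^2-1)/6\le c(r-j)$. Together with (5) and $d'\ge j\sigma-\Delta$, these estimates yield
$$(\iota-c)(r-j)\le\iota\,r_Y\le M-d'\le(r-j)\sigma+\Delta .$$
Dividing by $r-j\ge1$ proves (7), and hence (6).

*Step 4: all subspaces.* Consider the constructible set of pairs $(W,X)\in\mathrm{Gr}(m,n)\times\Omega_k$ with $\delta(W,X)=d$. By (6), its fiber over each $W$ has dimension at most $nk-d+k\sigma$. Its total dimension is thus at most $m(n-m)+nk-d+k\sigma$. The fiber over a generic $X$ therefore satisfies (4). Only finitely many pairs $(m,d)$ occur, which completes the proof. ∎

### 4.3 The exact number of snapshots

We can now prove the main result. Here, a model is specified by a pair $(Q_0,g_0)$ through $f=Q_0^{-1}g_0$. The genericity assumption involves only $Q_0$ and the quadratic part of $g_0$.

**Theorem 2.** *Let $n\ge7$ and*
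$$s_*=\left\lceil\tfrac{(n+1)(n+2)}3\right\rceil+\left\lceil\tfrac{n+1}2\right\rceil .$$
*For a generic pair $(Q_0,g_0)$ with $f=Q_0^{-1}g_0\in\mathrm{ATR}_{Q_0}$, the following statements hold.*

*(a) For a generic set $S$ of $s_*$ states, the solutions of (2) are the multiples of $(Q_0,g_0)$. In particular, $S$ identifies $f$ in $\mathrm{ATR}$ and determines $Q_0$ up to scaling.*

*(b) For every set $S$ of fewer than $s_*$ states, infinitely many models in $\mathrm{ATR}$ agree with $f$ on $S$.*

*Both statements hold for $\mathrm{GAS}$ with $s_*-1$ in place of $s_*$, where $g(0)=0$ is added to (2).*

*Proof.* Write $h=f_2$ and $\mu(F)=x^\top F_2(x)$. A pair $(Q,g)$ solves (2) if and only if $Qf-g\in I(S)^n$. Hence, $Q$ belongs to a solution if and only if
$$x^\top Qh(x)\in\Lambda(S):=\mu\big(I(S)^n\big). \tag{8}$$
The solutions with $Q=0$ correspond to $\mathcal E\cap I(S)^n$. The dimension of the solution space thus depends only on $h$ and $S$, and it does not change when $S$ is translated. It is always at least one, and equality is a rank condition. To prove (a), it suffices to find one triple $(Q_0,h,S)$ for which equality holds.

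*Proof of (a).* Real points are Zariski dense. We may therefore fix real $P$ and $X$ that satisfy Proposition 1 and Lemma 2, and we put $S=P\cup X$. Let $\mathcal H(Q_0)$ be the space of homogeneous quadratic maps $h$ with $x^\top Q_0h(x)=0$. Its dimension $D$ does not depend on the SPD matrix $Q_0$. With $C=\binom{n+1}2$, the pairs $(Q_0,h)$ form a manifold of dimension $C+D$.

We call a pair *bad* if (8) holds for a real symmetric $Q$ that is not a multiple of $Q_0$. For any other pair, Proposition 1 shows that the solution space is one-dimensional. We will show that the bad pairs form a set of dimension at most $C+D-2$.

Given such a $Q$, let $V_1,\dots,V_t$ be the eigenspaces of $Q_0^{-1}Q$. We denote their dimensions by $m_i$ and the distinct eigenvalues by $\lambda_i$. Then $t\ge2$, and $\mathbb R^n=\bigoplus_iV_i$ is a $Q_0$-orthogonal decomposition. Scaling $Q$ and adding a multiple of $Q_0$ preserve (8), so we may assume that $\lambda_1=0$ and $\lambda_2=1$. Let $d_i=\delta(V_i,X)$.

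We first fix $(Q_0,Q)$ and count the conditions that (8) imposes on $h$. Let $\mathcal M$ be the space of cubic forms that vanish on every $V_i$. The map $h\mapsto x^\top Qh(x)$ sends $\mathcal H(Q_0)$ into $\mathcal M$, because $Qx=\lambda_iQ_0x$ on $V_i$.

This map is onto $\mathcal M$. To see this, use a $Q_0$-orthonormal basis of eigenvectors. In these coordinates, $\mathcal M$ is spanned by the monomials $x_ux_vx_w$ for which $e_u\in V_i$ and $e_v\in V_j$ with $i\ne j$. The element $h=x_w(x_ve_u-x_ue_v)$ of $\mathcal H(Q_0)$ is mapped to $(\lambda_i-\lambda_j)x_ux_vx_w$.

Next, we regard each $F\in I^n$ as covector-valued and restrict its values to the subspaces $V_i$. This gives an isomorphism
$$\{F\in I^n:\ \mu(F)\in\mathcal M\}\cong\bigoplus_i\mathcal K(V_i).$$
Evaluation at $X$ has rank $\sum_i(m_ik-d_i)$ on this space. By Proposition 1, $\mu$ is injective on $I^n$. Hence, for $F\in I^n$, we have $\mu(F)\in\Lambda(S)$ exactly when $F$ vanishes on $X$. It follows that $\mathcal M\cap\Lambda(S)$ has codimension at least $\sum_i(m_ik-d_i)$ in $\mathcal M$. The maps $h$ satisfying (8) therefore form a space of dimension at most
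$$D-nk+\sum_id_i. \tag{9}$$

We now let $(Q_0,Q)$ vary, keeping $t$, the $m_i$, and the $d_i$ fixed. The pair is determined by the subspaces $V_i$, the restrictions of $Q_0$ to them, and $\lambda_3,\dots,\lambda_t$. The restrictions contribute $T=\sum_i\binom{m_i+1}2$ parameters. The subspaces are controlled by (4), since the real points of a complex constructible set have real dimension at most its complex dimension.

When we add these counts to (9), the numbers $d_i$ cancel. The corresponding bad pairs thus form a semialgebraic set of dimension at most
$$D+\sum_im_i(n-m_i)+T+(t-2)-k\Big(n-\sum_i\sigma_{m_i}\Big). \tag{10}$$
From $\sum_im_i=n$, we obtain
$$\sum_im_i(n-m_i)=2(C-T),\qquad n-\sum_i\sigma_{m_i}=\frac{2(C-T+t)}{n+1}.$$
Since $2k\ge n+1$, the quantity (10) is at most
$$D+2(C-T)+T+t-2-(C-T+t)=C+D-2 .$$
There are finitely many choices of $t$, $m_i$, and $d_i$. This proves (a).

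*Proof of (b).* The two roundings in $s_*$ add at most $\frac13+\frac12$. By (1), the system (2) has $\dim\mathcal E+C$ unknowns, whereas the number of equations is at most
$$n(s_*-1)\le\dim\mathcal E+C-n/6 .$$
As $n/6>1$, there is a solution $(Q_1,g_1)$ that is not a multiple of $(Q_0,g_0)$. For small $\varepsilon$, the model
$$f_\varepsilon=(Q_0+\varepsilon Q_1)^{-1}(g_0+\varepsilon g_1)=f+\varepsilon(Q_0+\varepsilon Q_1)^{-1}(g_1-Q_1f)$$
belongs to $\mathrm{ATR}$ and agrees with $f$ on $S$.

If $g_1=Q_1f$, then $(Q_1,g_1)$ would solve (2) for every set of states, contradicting (a). Hence, $f_\varepsilon\ne f$ for small $\varepsilon\ne0$. Since $f_\varepsilon\to f$, we obtain infinitely many models.

*The class $\mathrm{GAS}$.* Since $f(0)=0$, the constraint $g(0)=0$ is equation (2) at the origin. Statement (b) follows by applying the above argument to $S\cup\{0\}$. For (a), translation invariance allows us to move one of the $s_*$ states to the origin. The rank condition then holds for generic positions of the other $s_*-1$ states. ∎

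**Remark 1.** Statement (b) allows the states to depend on $f$. Thus, neither adaptive sampling nor a better optimizer can lower the threshold.

## 5 Least-Squares Inference and Data from a Single Trajectory

Theorem 2 leads to an inference problem without spurious local minima. Given snapshots $(x^{(i)},\dot x^{(i)})$, consider
$$\min_{Q=Q^\top,\ g\in\mathcal E}\ \sum_i\big\|Q\dot x^{(i)}-g(x^{(i)})\big\|_2^2\qquad\text{subject to }\operatorname{tr}Q=n, \tag{11}$$
with $g(0)=0$ added for $\mathrm{GAS}$.

**Corollary 1.** *In the situation of Theorem 2(a), problem (11) is strictly convex, and its minimizer satisfies $Q\succ0$ and $Q^{-1}g=f$. Under sufficiently small perturbations of the data, the minimizer varies smoothly and defines a model of the same stability class.*

*Proof.* No nonzero solution of (2) has $\operatorname{tr}Q=0$. Hence, the objective has a positive definite Hessian on the constraint set. It vanishes at $(n/\operatorname{tr}Q_0)(Q_0,g_0)$, which is therefore the minimizer. Invertibility of the normal equations and the strict matrix inequalities persist under small perturbations. ∎

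In applications, states are usually collected along trajectories. The next result shows that one trajectory is enough.

**Corollary 2.** *Let $n\ge7$ and $\tau>0$. Consider almost any pair $(Q_0,g_0)$ with $f=Q_0^{-1}g_0\in\mathrm{GAS}_{Q_0}$, almost any initial state, and almost any $s_*-1$ times in $(0,\tau)$. Then the snapshots of the trajectory at these times identify $f$ in $\mathrm{GAS}$, and (11) recovers it.*

*Proof.* By Theorem 2, it suffices that a certain nonzero polynomial in $s_*-1$ states does not vanish at the samples. We show that no nonzero polynomial $p$ on $\mathbb R^n$ vanishes on the whole forward trajectory. Applying this to one state at a time, the polynomial from Theorem 2 becomes a nonzero real-analytic function of the sampling times. Its zero set then has measure zero.

For almost every model, the eigenvalues $\nu_1,\dots,\nu_n$ of $Df(0)$ are linearly independent over $\mathbb Q$, and hence distinct and nonresonant. They lie in the open left half-plane. Under these assumptions, Poincaré's linearization theorem [16, Chapter 5] provides holomorphic coordinates $x=\Psi(y)$ near zero in which $\dot y_i=\nu_iy_i$.

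Every trajectory enters a small polydisc in these coordinates at some integer time $t_0$. The real states with some $y_i=0$ form a null set, and the flow maps are local diffeomorphisms. Hence, for almost every initial state, all $y_i(t_0)$ are nonzero.

Write $p(\Psi(y))=\sum_\alpha c_\alpha y^\alpha$, where some $c_\alpha\ne0$. For $t\ge0$,
$$p(x(t_0+t))=\sum_\alpha c_\alpha\,y(t_0)^\alpha\,e^{(\alpha\cdot\nu)t}.$$
The series converges absolutely, and its exponents are distinct. Among the nonzero terms, finitely many have exponents of maximal real part $\kappa$, and the remaining ones sum to $o(e^{\kappa t})$. After division by $e^{\kappa t}$, the leading terms form a nonzero trigonometric sum, which does not tend to zero. Thus, $p(x(t))$ is not identically zero. ∎

## 6 Conclusions

We have determined how far the stable parameterizations of [1] can reduce the data needed for inference when the energy is unknown. If every model must be identified, they save exactly one snapshot over unconstrained inference. For a generic model of order $n\ge7$, they save asymptotically one third of the snapshots. In this case, learning the energy costs exactly $\lceil(n+1)/2\rceil$ snapshots more than knowing it, and linear least squares attains the bound.

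These results assume exact derivatives of a system that belongs to the model class. They do not quantify the conditioning of (11), and they do not cover equispaced sampling or the integral loss used in [1]. These questions remain for future work.

## A Appendix

Here, we prove Proposition 1. Its assertion is a rank condition, so we may work over $\mathbb C$. Apart from $N=n+1$ and $b$, the notation is local to the appendix.

*Homogenization.* Let $\mathcal H$ be the space of homogeneous quadratic maps $h:\mathbb C^N\to(\mathbb C^N)^*$ with $h(z)(z)=0$. To $g=B+Ax+g_2(x)\in\mathcal E$, we assign
$$h(x_0,x)=\big(-x^\top(x_0B+Ax),\ \ x_0^2B+x_0Ax+g_2(x)\big)\in\mathcal H .$$
This assignment is injective, and $h(1,x)=(-x^\top g(x),g(x))$. It thus suffices to find $b$ vectors in $\mathbb C^N$ at which no nonzero element of $\mathcal H$ vanishes simultaneously. Generic vectors then have the same property, and they can be scaled to $x_0=1$.

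*The configuration.* Split $\mathbb C^N$ into coordinate blocks of dimension three, except for at most two blocks of dimension two. We choose

- $4$ generic points in each block of dimension three, and $2$ in each block of dimension two;
- $6$, $4$, or $3$ generic points in the sum of each pair of blocks, for the dimensions $(3,3)$, $(3,2)$, or $(2,2)$, respectively.

For block dimensions $n_i$, these numbers are $n_i(n_i+1)/3$ and $\lceil2n_in_j/3\rceil$. At most one pair requires rounding, so the total is $\lceil N(N+1)/3\rceil=b$.

Suppose that $h\in\mathcal H$ vanishes at all these points. We group the monomials of $h(z)(z')$ by the set of blocks that they involve. Each set has at most three elements. Setting $z'=z$ preserves these sets, so each group defines an element of $\mathcal H$.

We show that the components on one, two, and three blocks vanish, in this order. Each step asserts that a linear system depending polynomially on the points has only the trivial solution. We may therefore verify each assertion with its own special choice of points.

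*One block.* In dimension two, the component is $\ell(x)(x_2,-x_1)$ with a linear form $\ell$. Two independent zeros force $\ell=0$.

In dimension three, the component is a cross product $x\times Lx$ for a matrix $L$. Indeed, these maps form a space of dimension $8$, which equals the dimension $18-10$ of all energy-preserving quadratic maps. Four zeros in general position are eigenvectors of $L$. Hence, $L$ is scalar and the component vanishes.

*Two blocks.* Denote the blocks by $X$ and $Y$, and the points chosen in them by $p_i$ and $q_i$. Separating the identity $h(z)(z)=0$ by bidegree, we can write the component as
$$\big(\beta(x,y)-\gamma^\sharp(y),\ \ \gamma(x,y)-\beta^\sharp(x)\big)\in X^*\oplus Y^* .$$
Here, $\beta:X\times Y\to X^*$ and $\gamma:X\times Y\to Y^*$ are bilinear, and
$$\beta^\sharp(x)(y)=\beta(x,y)(x),\qquad \gamma^\sharp(y)(x)=\gamma(x,y)(y).$$
Vanishing at the points in $X$ and $Y$ gives
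$$\beta^\sharp(p_i)=0,\qquad\gamma^\sharp(q_i)=0. \tag{12}$$

We take the points in $X\oplus Y$ of the form $(p_i,\varepsilon y)$ or $(\varepsilon x,q_i)$, with $\varepsilon\ne0$. Given (12), vanishing at $(p_i,\varepsilon y)$ is equivalent to
$$\beta(p_i,y)=\varepsilon\gamma^\sharp(y),\qquad\gamma(p_i,y)=0,$$
and the other type is symmetric. It suffices to show that these equations and (12) have only the trivial solution at $\varepsilon=0$. There, they state that $\beta$ and $\gamma$ vanish at the pairs $(p_i,y)$ and $(x,q_i)$.

We use the following choices. Unspecified points are generic, and indices of $e$ in the first row are taken modulo three.

| Dimensions | Points | Pairs | $J$ |
|---|---|---|---|
| $(3,3)$ | $p_i=e_{i+1}+2e_{i+2}$, $q_i=e_{i+1}+e_{i+2}$ for $i\le3$ | $(p_i,e_i)$, $(e_i,q_i)$ for $i\le3$ | $\{1,2,3\}$ |
| $(3,2)$ | $p_1=e_2+e_3$, $p_2=e_1+e_3$ | $(p_1,e_1)$, $(p_2,e_2)$, $(e_3,q_1)$, $(e_3,q_2)$ | $\{1,2\}$ |
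| $(2,2)$ | $p_1=q_1=e_2$, $p_2=q_2=e_1+e_2$ | $(p_1,e_1)$, $(p_2,e_1)$, $(e_1,q_1)$ | $\{2\}$ |

In each row, the bilinear forms $\sum u_{ij}x_iy_j$ that vanish at the listed pairs are spanned by the $x_iy_i$ with $i\in J$. This is immediate in the last two rows. In the first row, the equations are
$$u_{i+1,i}+2u_{i+2,i}=0,\qquad u_{i,i+1}+u_{i,i+2}=0 .$$
They give $u_{i,i+1}=2u_{i+1,i+2}$, and going around the cycle shows that all off-diagonal entries vanish.

Hence, $\beta=\sum_{i\in J}x_iy_i\,\ell_i$ with $\ell_i\in X^*$. By (12), $\ell_i$ vanishes at each $p_j$ whose $i$th coordinate is nonzero. In every row, these points span $X$, so $\beta=0$. Likewise, for $i\in J$, the $q_j$ with nonzero $i$th coordinate span $Y$, and so $\gamma=0$.

*Three blocks.* Denote the blocks by $X,Y,Z$, with $\dim Y=3$ and $\dim X\ge\dim Z$. The $X^*$-, $Y^*$-, and $Z^*$-parts of the component are trilinear forms $T_X,T_Y,T_Z$ on $X\times Y\times Z$, and
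$$T_X+T_Y+T_Z=0. \tag{13}$$
Let $U_{XY}$ be the space of bilinear forms that vanish at the points chosen in $X\oplus Y$, and define $U_{YZ}$ and $U_{XZ}$ analogously. The components on fewer blocks are zero, so the vanishing of $h$ gives
$$T_X\in X^*\otimes U_{YZ},\qquad T_Y\in Y^*\otimes U_{XZ},\qquad T_Z\in Z^*\otimes U_{XY}.$$

Put $\varrho=3,2,1$ for a pair of dimensions $(3,3),(3,2),(2,2)$, respectively. By choosing the points, we can make the space $U$ of that pair equal to any span of products $\xi_1\theta_1,\dots,\xi_\varrho\theta_\varrho$, where the linear forms $\xi_i$ are independent and so are the $\theta_i$. To do so, extend both families to bases and take all pairs of dual basis vectors except the first $\varrho$ diagonal ones. This uses exactly $6$, $4$, or $3$ points.

Identify $Y$ with the polynomials of degree at most two in a variable $t$. For generic numbers $a_i$ and $a_j'$, let $\eta_i,\zeta_j\in Y^*$ be the evaluations at $a_i$ and $a'_j$, and put $w_{ij}=(t-a_i)(t-a_j')$. We choose
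$$U_{XY}=\operatorname{span}\{x_i\eta_i\}_{i\le\dim X},\qquad U_{YZ}=\operatorname{span}\{\zeta_jz_j\}_{j\le\dim Z}.$$
We let $U_{XZ}$ be spanned by the forms $u_\Gamma=\sum_{(i,j)\in\Gamma}x_iz_j$, where $\Gamma$ runs through the partition below. The last column gives a basis of the required product form, with $\omega$ a primitive third root of unity.

| $(\dim X,\dim Z)$ | Classes $\Gamma$ | Product basis |
|---|---|---|
| $(3,3)$ | $i-j$ constant modulo $3$ | $(\sum_i\omega^{li}x_i)(\sum_j\omega^{-lj}z_j)$, $l=0,1,2$ |
| $(3,2)$ | $\{11,21,32\}$ and $\{12,22,31\}$ | $(x_1+x_2\pm x_3)(z_1\pm z_2)$, with equal signs |
| $(2,2)$ | all four index pairs | $(x_1+x_2)(z_1+z_2)$ |

For each class $\Gamma$, the polynomials $w_{ij}$ with $(i,j)\in\Gamma$ span $Y$. In the first row, they are three generic monic quadratics. In the other rows, two of them span the quadratics with a given root, and a third does not have that root.

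We can now write
$$T_Z=\sum_{i,j}c_{ij}\,x_i\eta_iz_j,\qquad T_X=\sum_{i,j}c'_{ij}\,x_i\zeta_jz_j,\qquad T_Y=\sum_\Gamma\ell_\Gamma\,u_\Gamma,$$
with $\ell_\Gamma\in Y^*$. Evaluating (13) at $(e_i,w_{ij},e_j)$ gives $\ell_\Gamma(w_{ij})=0$ for all $(i,j)\in\Gamma$. Hence, $T_Y=0$. Equation (13) then reduces to $c_{ij}\eta_i+c'_{ij}\zeta_j=0$ for all $i,j$. Since $\eta_i$ and $\zeta_j$ are independent, $T_X=T_Z=0$.

All components of $h$ vanish, which proves Proposition 1. ∎
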